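# On the Optimal Weight Function for Estimating the Intensity of a Point Process

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel and tessellation based intensity estimators both belong to the class of mass preserving general weight function estimators. We find the member of this class with the least variance for a given bandwidth, defined as the root mean squared distance over which the points are spread. For every stationary point process with finite second moments, the best trade-off is obtained by placing one Epanechnikov cap on each cell of a Laguerre tessellation. For the unit intensity Poisson process we derive sharp asymptotics for the least variance in every dimension $d$. The best kernel of bandwidth $s$ has variance of order $s^{-d}$. The optimum is asymptotic to $1/(16s^2)$ on the line and to a constant times $\exp(-4\pi s^2)$ in the plane. For $d\ge3$ it reaches zero at a finite bandwidth, at a rate that we identify. For inhomogeneous Poisson processes in a convex window, under infill asymptotics and with suitable smoothing, the estimator is $L^1$-consistent. It is uniformly consistent up to the boundary if the intensity is continuous. If $d\le3$ and the intensity is bounded, it attains the minimax rate at interior points where the intensity is positive and Hölder smooth of order less than two.

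## 1 Introduction

Let $\Phi$ be a simple point process observed in $A$, which is either $\mathbb R^d$ or a non-empty, bounded, open and convex subset of it. Write $N(B)$ for the number of points in $B$, $|B|$ for the volume of $B$, and $b(x,r)$ for an open ball. Van Lieshout (2012) showed that the main non-parametric estimators of the intensity function can be written as *general weight function estimators*

$$\widehat\lambda(y)=\sum_{x\in\Phi}g(y;x,\Phi),\qquad g\ge0,\qquad \int_A g(y;x,\Phi)\,dy=1. \tag{1}$$

Each point spreads a unit mass over $A$ in a way that may depend on the whole pattern. Examples are the kernel estimator of Diggle (1985) with a local edge correction, the Voronoi estimator (Ord 1978), and the Delaunay tessellation field estimator (Schaap and Van de Weygaert 2000). Van Lieshout compared kernel and Delaunay estimators at matched bandwidths and found that the better rendering of peaks by the latter comes with a larger variance.

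Later work has analysed or improved particular members of the class, for example Barr and Schoenberg (2010), Moradi et al. (2019), Van Lieshout (2021) and Baddeley et al. (2022). Here we ask what the class as a whole can achieve: *how small can the variance of (1) be at a given bandwidth, and which weight function attains the minimum?* For weights that ignore the other points, the answer is the kernel of Epanechnikov (1969). To our knowledge the question has not been answered for general weights.

We show that the optimum is at once a kernel and a tessellation based estimator, and that it improves on the best kernel by much more than a constant factor. For a planar Poisson process of intensity $\lambda$, the best kernel of bandwidth $s$ has variance $4\lambda/(9\pi s^2)$. The optimal weight function has variance

$$(C_2+o(1))\,\lambda^2e^{-4\pi\lambda s^2},\qquad \lambda s^2\to\infty,$$

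for a constant $C_2>0$.

Section 2 formulates the problem. In Section 3 we construct the estimator and prove that it is optimal. Section 4 contains the main results, which concern Poisson processes. Section 5 discusses related work on optimal transport and the limits of the results. The longer proofs are in the Appendix.

## 2 Bandwidth and Variance

In this section $A=\mathbb R^d$ and $\Phi$ is stationary with intensity $\lambda\in(0,\infty)$. Weight functions are assumed to be *covariant*, that is, $g(y+z;x+z,\Phi+z)=g(y;x,\Phi)$. Let $\mathbb E_0$ denote Palm expectation. For any non-negative random field of the form $Y(y)=Y(0;\Phi-y)$, the Campbell–Mecke formula gives

$$\lambda\,\mathbb E_0\int g(y;0,\Phi)\,Y(y)\,dy=\mathbb E\big[\widehat\lambda(0)Y(0)\big]. \tag{2}$$

The choice $Y=1$ shows that every estimator (1) is unbiased. We define its *bandwidth* $s(g)$ by

$$s(g)^2=\mathbb E_0\int\|y\|^2g(y;0,\Phi)\,dy. \tag{3}$$

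For a kernel this is the usual second moment. The definition applies equally to tessellations, and so puts all estimators (1) on one scale. It also measures fidelity to the data. For a function $\phi$ with Lipschitz constant one, the contribution of the typical point $x$ to $\int\phi\widehat\lambda$ differs from $\phi(x)$ by at most $s(g)$ in root mean square.

Let $\Phi$ be Poisson. Among kernels of bandwidth $s$, the least variance is

$$\frac{2(d+2)}{(d+4)\,\omega_d}\Big(\frac{d}{d+4}\Big)^{d/2}\lambda s^{-d},$$

where $\omega_d=|b(0,1)|$. It is attained by the spherical Epanechnikov kernel. For the full class, put

$$V_d(s)=\inf\big\{\operatorname{Var}\widehat\lambda(0):s(g)\le s\big\}$$

at unit intensity. By scaling, the infimum at intensity $\lambda$ is $\lambda^2V_d(\lambda^{1/d}s)$.

## 3 A Laguerre Tessellation Based Estimator

Fix $\tau>0$ and a pattern $\varphi\subset A$. Given heights $a_x\ge0$, $x\in\varphi$, set

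$$p_x(y)=a_x-\frac{\|y-x\|^2}{2\tau},\qquad \rho(y)=\max\Big\{0,\ \sup_{x\in\varphi}p_x(y)\Big\}. \tag{4}$$

Thus $\rho$ is the maximum of a family of Epanechnikov caps, where a kernel estimator would take their sum. The cap at $x$ is positive on $b(x,r_x)$, where $r_x=(2\tau a_x)^{1/2}$.

The *cell* $C_x=\{y\in A:p_x(y)=\rho(y)>0\}$ is the intersection of $A$, this ball and a Laguerre cell. Ties occur only on hyperplanes, and we break them lexicographically. The heights are *balanced* if

$$\int_{C_x}\rho(y)\,dy=1\qquad\text{for all }x\in\varphi. \tag{5}$$

In that case $g_\tau(y;x,\varphi)=\rho(y)1\{y\in C_x\}$ is a weight function. We call $\widehat\lambda_\tau=\rho$ the *Laguerre estimator*.

For finite patterns, $\rho$ is a Wasserstein regularised density of the kind proposed by Burger et al. (2012). Its description by Laguerre cells is known from particle methods for fluids (Gallouët et al. 2022). The monotonicity in the next lemma is a version of a comparison principle of Alexander et al. (2014) and Jacobs et al. (2020). We include the short proof.

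**Lemma 1** *A finite pattern has unique balanced heights. If $\varphi\subset\varphi'$ are finite, with balanced heights $a$ and $a'$, then $a_x\le a'_x$ for $x\in\varphi$. Hence $\rho\le\rho'$, and $\int_A(\rho'-\rho)$ is the number of points in $\varphi'\setminus\varphi$.*

*Proof* The function $\sum_xa_x-\frac12\int_A\rho^2$ is concave on $[0,\infty)^\varphi$ and tends to $-\infty$ at infinity. Its partial derivatives are $1-\int_{C_x}\rho$, and these equal one when $a_x=0$. So there is an interior maximiser, and it satisfies Eq. 5.

Suppose that $I=\{x\in\varphi:a_x>a_x'\}$ is non-empty, and let $y\in C'_x$ with $x\in I$. Then $\rho(y)\ge p_x(y)>\rho'(y)$, while $\rho'(y)\ge p_z(y)$ for all $z\in\varphi\setminus I$. Hence $y\in\bigcup_{z\in I}C_z$, and

$$\#I=\int_{\bigcup_IC'_x}\rho'<\int_{\bigcup_IC_x}\rho=\#I,$$

a contradiction. Taking $\varphi'=\varphi$ gives uniqueness. ∎

As unique maximisers, the heights depend measurably on the pattern. To bound them, let $\bar r(z)$ be the supremum of those $r>0$ for which

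$$\frac{3r^2}{8\tau}\,\inf_{x\in A}|A\cap b(x,r/2)|\le N(b(z,5r)). \tag{6}$$

**Lemma 2** *For a finite pattern with balanced heights, $r_z\le\bar r(z)$ for every $z\in\varphi$.*

*Proof* Let $x\in\varphi$ maximise $r_x-\|x-z\|/2$. Then $r_x\ge r_z$, $\|x-z\|<2r_x$, and $r_w\le r_x+\|w-x\|/2$ for all $w\in\varphi$. If $C_w$ meets $b(x,r_x/2)$, then $\|w-x\|<r_w+r_x/2$. It follows that $\|w-x\|<3r_x$ and $w\in b(z,5r_x)$. Since $\rho\ge3r_x^2/(8\tau)$ on $b(x,r_x/2)$ and each cell has unit mass, Eq. 6 holds for $r=r_x$. ∎

Now let $A=\mathbb R^d$ and suppose that $N(b(0,r))=O(r^d)$ as $r\to\infty$. By the ergodic theorem, this holds almost surely for a stationary process of finite intensity. Define $a_x$ as the supremum of the heights of $x$ in finite subpatterns. By Lemma 1, it is the increasing limit along any exhausting sequence. The bound $r_x\le\bar r(x)$ persists and gives $r_x=O((1+\|x\|)^{d/(d+2)})$. A bounded set therefore meets finitely many caps, and Eq. 5 passes to the limit by dominated convergence. The resulting weight function $g_\tau$ is covariant.

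**Theorem 1** *(i) For finite $\varphi\subset A$, put*

$$J(g)=\sum_{x\in\varphi}\int_A\|y-x\|^2g(y;x,\varphi)\,dy+\tau\int_A\widehat\lambda^2.$$

*Every weight function satisfies*

$$J(g)\ge J(g_\tau)+\tau\int_A(\widehat\lambda-\widehat\lambda_\tau)^2. \tag{7}$$

*(ii) Let $\Phi$ be stationary on $\mathbb R^d$ with intensity $\lambda>0$ and $\mathbb EN(b(0,1))^2<\infty$. Then $\widehat\lambda_\tau$ has finite bandwidth and variance, and every covariant weight function satisfies*

$$\lambda s(g)^2+\tau\operatorname{Var}\widehat\lambda(0)\ \ge\ \lambda s(g_\tau)^2+\tau\operatorname{Var}\widehat\lambda_\tau(0)+\tau\,\mathbb E\big(\widehat\lambda(0)-\widehat\lambda_\tau(0)\big)^2. \tag{8}$$

*In particular, an estimator with $s(g)\le s(g_\tau)$ has strictly larger variance than $\widehat\lambda_\tau$, unless $\widehat\lambda(0)=\widehat\lambda_\tau(0)$ almost surely.*

*Proof* We may assume that the left hand sides are finite. By Eq. 4,

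$$\|y-x\|^2+2\tau\rho(y)\ge2\tau a_x,$$

with equality on $C_x$. Integrate against $g$ and sum over $x$ to obtain

$$J(g)\ge2\tau\sum_xa_x-\tau\int_A\rho^2+\tau\int_A(\widehat\lambda-\rho)^2,$$

with equality for $g_\tau$. This proves (i), and also shows that $\tau\sum_xa_x\le J(g_\tau)$.

For (ii), apply (i) to $\Phi\cap b(0,n)$, with $A=\mathbb R^d$ and with $g$ the uniform kernel of radius one. It follows that the expected sum of the heights is $O(n^d)$. The height of a point $x\in b(0,n/2)$ is at least its height in $\Phi\cap b(x,n/2)$. Hence the Palm expectation of the height of $0$ in $\Phi\cap b(0,n/2)$ is bounded in $n$, and $\mathbb E_0a_0<\infty$.

The pointwise inequality above and Eq. 2 now give

$$\lambda s(g)^2+2\tau\,\mathbb E[\widehat\lambda(0)\rho(0)]\ge2\tau\lambda\,\mathbb E_0a_0=\lambda s(g_\tau)^2+2\tau\,\mathbb E\rho(0)^2 .$$

So the terms on the right are finite. Completing the square yields Eq. 8, since both estimators have mean $\lambda$. ∎

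For a process of constant intensity $\lambda$ in a bounded window, the integrated mean squared error of (1) is $\mathbb E\int_A\widehat\lambda^2-\lambda^2|A|$. Part (i) therefore solves the corresponding problem in $A$ as well, edge effects included.

## 4 The Poisson Process

Our main result describes the least variance in every dimension.

**Theorem 2** *Let $\Phi$ be a unit intensity Poisson process on $\mathbb R^d$, and put $v(\tau)=\operatorname{Var}\widehat\lambda_\tau(0)$. As $\tau\to\infty$,*

$$v(\tau)\sim\begin{cases}k_d\,\tau^{-d/2},&d\le3,\\ (16\pi^2)^{-1}\tau^{-2}\log\tau,&d=4,\\ k_d\,\tau^{-2},&d\ge5,\end{cases}\tag{9}$$

*where $k_1=1/4$, $k_2=1/(4\pi)$, $k_3=1/(8\pi)$, and $0<k_d<\infty$ for $d\ge5$.*

*Put $s_d^2=\int_0^\infty v(\tau)\,d\tau$, which is finite if and only if $d\ge3$. Every $s\in(0,s_d)$ is the bandwidth of some $g_\tau$, and then $V_d(s)=v(\tau)>0$. For $d\ge3$ and $s\ge s_d$ we have $V_d(s)=0$, and this infimum is attained. As $s\uparrow s_d$,*

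$$V_d(s)\sim\begin{cases}\dfrac1{16s^2},&d=1,\\[2mm] C_2\,e^{-4\pi s^2},&d=2,\\[1mm] \dfrac{64\pi^2}{27}\,(s_3^2-s^2)^3,&d=3,\\[2mm] \dfrac{4\pi^2\,(s_4^2-s^2)^2}{|\log(s_4^2-s^2)|},&d=4,\\[3mm] \dfrac{(s_d^2-s^2)^2}{4k_d},&d\ge5,\end{cases}\tag{10}$$

*for a constant $0<C_2<\infty$.*

Thus the efficiency of the best kernel relative to the best weight function tends to zero in every dimension as the bandwidth grows. The box kernel estimator, the Voronoi estimator and the Delaunay estimator in the form of Van Lieshout (2012) are piecewise constant, whereas $\widehat\lambda_\tau$ is not. Each of them is therefore strictly suboptimal at its own bandwidth.

We next show that $\widehat\lambda_\tau$ also recovers intensities that are not constant. Let $A$ be bounded, let $\Phi$ be Poisson on $A$ with intensity function $nf$, and put

$$\tau=h^2/n,\qquad \widehat f=\widehat\lambda_\tau/n .$$

**Theorem 3** *Suppose that $h\to0$ and $nh^d/\log n\to\infty$. Then $\mathbb E\int_A|\widehat f-f|\to0$ for every integrable $f\ge0$. If $f$ is continuous on the closure of $A$, then $\sup_A|\widehat f-f|\to0$ in probability.*

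No separate edge correction is needed, and the boundary need not be smooth. By comparison, the globally corrected kernel estimator does not preserve mass, and the locally corrected one is inconsistent at the boundary. For the box kernel and constant intensity $\lambda$, the mean of the latter at an end point of an interval is $\lambda\log2$.

**Theorem 4** *Let $d\le3$, $x_0\in A$, $0<\beta<2$ and $H>1$. Suppose that $0\le f\le H$, that $f(x_0)\ge1/H$, and that $|f(x)-P(x)|\le H\|x-x_0\|^\beta$ on $A$ for an affine function $P$ of slope at most $H$. Let $h=n^{-\alpha}$ with $0<\alpha<1/d$.*

*(i) Uniformly over such $f$,*

$$\mathbb E\big(\widehat f(x_0)-f(x_0)\big)^2=O\big(h^{2\beta}+(nh^d)^{-1}\big).$$

*(ii) If $\alpha>1/(2\beta+d)$, then $(nh^d)^{1/2}(\widehat f(x_0)-f(x_0))$ converges in law to a centred normal variable with variance $k_df(x_0)^{1-d/2}$.*

*(iii) If $d\in\{2,3\}$, then, with probability tending to one, $x_0$ lies in the cell of a point at distance $O((n^{-1/d}+h^{1+\min(\beta,1)})\log^4n)$ from $x_0$.*

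The choice $\alpha=1/(2\beta+d)$ gives the classical minimax rate $n^{-2\beta/(2\beta+d)}$. By (iii), this rate is achieved although the mass at $x_0$ has travelled a distance $o(h)$. In the plane, (ii) says that $\widehat\lambda_\tau(x_0)$ has asymptotic variance $1/(4\pi\tau)$ whatever the intensity, so confidence intervals require no variance estimate.

## 5 Discussion

We identified the optimal general weight function estimator and found its variance for Poisson processes.

The closest earlier results concern transport to a prescribed measure. A weight function of zero variance is a coupling of $\Phi$ with Lebesgue measure. Huesmann and Sturm (2013) constructed optimal couplings of this kind, and the quadratic cost is finite exactly when $d\ge3$. The fact that $V_d$ eventually vanishes for $d\ge3$ is therefore due to them. The constant $4\pi$ is that of the planar matching problem of Ajtai et al. (1984). It was predicted by Caracciolo et al. (2014) and established by Ambrosio et al. (2019); see Goldman et al. (2023) and Xu (2026) for refinements. Dimension four is also critical for the fluctuations of the matching cost (Feng and Mordant 2026).

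In our problem the target measure is free, and it is the pointwise fluctuation of the optimal target that must be determined. We borrow the idea of linearising the Monge–Ampère equation from Caracciolo et al. For transport to Lebesgue measure, Goldman et al. (2021) obtained displacement bounds by a variational method. Their role is played here by Lemma 5, which we prove by a blow-up argument.

The bandwidth (3) measures how far mass is moved. It does not measure the range over which the weights depend on the data. In the setting of Theorem 4, the proof shows that $\widehat\lambda_\tau$ behaves like a Bessel kernel smoother at the larger scale $(\tau\lambda(x_0))^{1/2}$, and this scale governs the bias. That is why Eq. 10 is compatible with the usual minimax bounds. We have not evaluated $C_2$, the thresholds $s_d$, or $k_d$ for $d\ge5$, and we do not treat a data driven choice of $\tau$.

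## Appendix: Proofs of Theorems 2–4

Write $\ell=\sqrt\tau$. Dilating the pattern and the window by $L$, and replacing $\tau$ by $L^{d+2}\tau$, turns $\rho$ into $L^{-d}\rho(\cdot/L)$. The letters $c$ and $C$ denote positive constants that do not depend on $\ell$ or $n$.

We use Bernstein's inequality for a Poisson process with intensity function $\mu$:

$$\mathbb P\Big(\Big|\sum_{x\in\Phi}\phi(x)-\int\phi\mu\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\int\phi^2\mu+t\|\phi\|_\infty}\Big).$$

### A.1 A uniform bound and the proof of Theorem 3

**Lemma 3** *Let $\Gamma\ge1$, $0<\varepsilon\le1/2$ and $\Gamma'=4\Gamma/\sqrt\varepsilon$. There is a $\gamma=\gamma(d,\Gamma,\varepsilon)\in(0,1)$ with the following property. Let $y_0\in A$, and suppose that all caps meeting $b(y_0,\Gamma'\ell)$ have radius at most $\Gamma\ell$. Suppose also that $A$ is partitioned into Borel sets $Q$ of diameter at most $\gamma\ell$, and that $c_-|Q|\le N(Q)\le c_+|Q|$ for those $Q$ that meet $b(y_0,\Gamma'\ell)$. Then*

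$$(1-\varepsilon)^{d+1}c_--2\varepsilon\le\rho(y_0)\le(1+\varepsilon)^{d+1}c_++2\varepsilon .$$

*Proof* Take $y_0=0$ and put $A'=A\cap b(0,\Gamma'\ell)$. On $A'$, the function $\rho$ is at most $\Gamma^2/2$ and has Lipschitz constant at most $\Gamma/\ell$. By convexity, the set $A''=A\cap b(0,\varepsilon\ell/(2\Gamma))$ has volume at least $(\varepsilon/(2\Gamma\Gamma'))^d|A'|$. We show that if either bound fails, certain level sets grow too fast to fit in $A'$.

*Upper bound.* Let $U_t=\{y\in A':\rho(y)-\varepsilon\|y\|^2/(2\tau)>t\}$. For $t>0$ this set lies in $b(0,\Gamma\ell/\sqrt\varepsilon)$.

Suppose that $t>0$ and that $C_x$ meets $U_t$. The concave quadratic $p_x(y)-\varepsilon\|y\|^2/(2\tau)$ then has a maximum larger than $t$, attained at $x/(1+\varepsilon)$. If $x'$ is in the same partition set as $x$, then $x'/(1+\varepsilon)\in A'$ by convexity, and the quadratic exceeds $t-\gamma^2$ there. So the whole partition set lies in $(1+\varepsilon)U_{t-\gamma^2}$. Counting such points $x$ gives

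$$t|U_t|\le\int_{U_t}\rho\le c_+(1+\varepsilon)^d|U_{t-\gamma^2}|.$$

If the upper bound fails, then $|U_{t-\gamma^2}|\ge(1+\varepsilon)|U_t|$ for all $t\ge\rho(0)-2\varepsilon$. Start from $U_{\rho(0)-\varepsilon}\supset A''$ and iterate $\lfloor\varepsilon/\gamma^2\rfloor$ times. For small $\gamma$ the resulting volume exceeds $|A'|$, which is impossible.

*Lower bound.* Now let $U_t=\{y\in A:\rho(y)+\varepsilon\|y\|^2/(2\tau)<t\}$. This set lies in $A'$ when $t\le\rho(0)+2\varepsilon$.

Let $x\in\varphi$ belong to a partition set that contains $(1-\varepsilon)y'$ for some $y'\in U_t$. The concave quadratic $p_x(y)+\varepsilon\|y\|^2/(2\tau)$ is less than $t$ at $y'$ and is maximal at $x/(1-\varepsilon)$. Its maximum is therefore less than $t+\gamma^2$, so $C_x\subset U_{t+\gamma^2}$. Since $(1-\varepsilon)U_t\subset A'$, counting these points gives

$$c_-(1-\varepsilon)^d|U_t|\le\int_{U_{t+\gamma^2}}\rho\le(t+\gamma^2)|U_{t+\gamma^2}|.$$

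If the lower bound fails, then $|U_{t+\gamma^2}|\ge(1+\varepsilon)|U_t|$ whenever $t+\gamma^2\le\rho(0)+2\varepsilon$. Starting from $U_{\rho(0)+\varepsilon}\supset A''$, we reach the same contradiction. ∎

*Proof of Theorem 3* Let $f$ be continuous on the closure of $A$. Dilate by $L=n^{1/d}$, so that the intensity function becomes $f(\cdot/L)$ and $\ell=Lh$. By convexity, $|LA\cap b(x,r)|$ is of order $\min(r,L)^d$, uniformly in $x\in LA$.

For fixed $\gamma<1$, partition $LA$ into the Voronoi cells of a maximal $\gamma\ell/2$-separated subset. There are $O(n)$ of them, each of diameter at most $\gamma\ell$ and volume at least $c\ell^d$. By Bernstein's inequality, they all satisfy $|N(Q)-\mathbb EN(Q)|\le\varepsilon|Q|$ outside an event of probability at most $Cn\exp(-c\ell^d)$, which tends to zero.

When these bounds hold, $N(b(z,5r))\le(\|f\|_\infty+1)|LA\cap b(z,6r)|$ for $r\ge\ell$. By Lemma 2, all radii are then at most $\Gamma\ell$, where $\Gamma$ depends only on $A$ and $\|f\|_\infty$. We may therefore take $\gamma$ from Lemma 3. By uniform continuity, for large $n$ that lemma applies at every $y_0\in LA$ with $c_\pm=f(y_0/L)\pm2\varepsilon$. As $\varepsilon$ is arbitrary, uniform consistency follows.

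The $L^1$ error is bounded by the uniformly integrable variable $N(A)/n+\int f$, so it tends to zero in mean.

Finally let $f$ be integrable and let $f'\ge0$ be continuous. Couple the two processes so that they share a Poisson process of intensity $n\min(f,f')$. Lemma 1 gives $\mathbb E\int_A|\widehat f-\widehat{f'}|\le\int_A|f-f'|$, and the right hand side can be made arbitrarily small. ∎

### A.2 Linearisation

We treat two cases together, letting $\ell\to\infty$.

* **(S)** $A=\mathbb R^d$ and the intensity is $\mu=1$.
* **(I)** The setting of Theorem 4, centred at $x_0$ and dilated by $L=(nf(x_0))^{1/d}$. Here $\mu(y)=f(x_0+y/L)/f(x_0)$ and $\ell=Lhf(x_0)^{1/2}$, which is of the order of a positive power of $n$.

Put $D=\ell\log^2\ell$ and $\theta=\sup_{b(0,3D)}|\mu-1|$. For large $\ell$ the window contains $b(0,3D)$. In case (S), $\theta=0$. In case (I), $\theta\le C(h\log^2\ell)^{\min(\beta,1)}$. Call a quantity *negligible* if it is $O(\ell^{-j})$ for every $j$.

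Define the *displacement* by $u(y)=x-y$ for $y\in C_x$, and $u=0$ where $\rho=0$. Then $u=\tau\nabla\rho$ almost everywhere in the window. The function $\|y\|^2/2+\tau\rho(y)$ is convex, with subgradient $y+u(y)$. By Eq. 5, the map $y\mapsto y+u(y)$ sends $\rho(y)\,dy$ to the counting measure $N$.

**Rough bounds.** In case (S) there is a $\Gamma$ such that

$$\mathbb P\big(\text{a cap of radius larger than }t\ell\text{ meets }b(0,3D)\big)\le Ce^{-ct\ell},\qquad t\ge\Gamma. \tag{11}$$

Indeed, by Eq. 6 such a cap forces $N(b(z,6k))\ge c\Gamma^2k^d$ for some integer $k\ge t\ell$ and some $z\in\mathbb Z^d$ with $\|z\|\le3k^2$. For large $\Gamma$ each of these events has probability at most $\exp(-k^d)$, and we sum over $k$ and $z$.

In case (I), the proof of Theorem 3 bounds all radii by $\Gamma\ell$ outside an event of negligible probability, since that step used only the boundedness of $f$. Lemma 2 also gives the sure bound $\rho\le C(1+\#\Phi)$.

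In both cases, then, every moment of $\sup_{b(0,1)}\rho$ is bounded by a power of $\ell$. Events of negligible probability thus contribute negligibly to its moments.

Fix a small $\varepsilon>0$, to be chosen in Lemma 5. Let $\mathcal E$ be the event that all caps meeting $b(0,3D)$ have radius at most $\Gamma\ell$, and that

$$|\rho-1|\le\varepsilon,\qquad\|u\|\le\varepsilon\ell\qquad\text{on }b(0,2D). \tag{12}$$

The complement of $\mathcal E$ has negligible probability. To see this, apply Lemma 3 with a partition into cubes and a sufficiently small parameter. Together with Bernstein's inequality, it gives $|\rho-1|\le\varepsilon^2/4$ on $b(0,5D/2)$ outside an event of negligible probability. For $y\in C_x\cap b(0,2D)$ we then have $\|u(y)\|^2\le2\tau(\rho(x)-\rho(y))\le\varepsilon^2\tau$.

**An exact identity.** Let $\xi$ be $N$ minus Lebesgue measure, and let $q=(\rho^2-1)/2$. Then

$$\rho u=\tau\nabla q,\qquad\rho-1=q-\tfrac12(\rho-1)^2 .$$

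Define measures $M_{ij}$ by

$$\int\phi\,dM_{ij}=\int_A\int_0^1(1-t)\,\phi(y+tu(y))\,u_i(y)u_j(y)\rho(y)\,dt\,dy .$$

The positive measure $M=\sum_iM_{ii}$ dominates every $|M_{ij}|$. For smooth $\phi$ with compact support in the window, apply Taylor's formula to $\sum_x\phi(x)=\int_A\phi(y+u)\rho\,dy$ and integrate the linear term by parts. This gives

$$\int\phi\,d\xi=\int q\,(\phi-\tau\Delta\phi)-\frac12\int(\rho-1)^2\phi+\sum_{i,j}\int\partial_{ij}\phi\,dM_{ij}. \tag{13}$$

Let $G$ be the Bessel kernel, that is, the probability density with Fourier transform $(1+\tau\|k\|^2)^{-1}$. Fix a smooth radial probability density $\zeta$ supported in $b(0,1/2)$. Put $\eta=\zeta*\zeta$, $\eta_R=R^{-d}\eta(\cdot/R)$ and $G_R=G*\eta_R$, so that $G_R-\tau\Delta G_R=\eta_R$. For $1\le R\le\ell$ and $j=1,2,3$,

$$\tau\|\nabla^jG_R(y)\|\le C(R+\|y\|)^{2-d-j}e^{-\|y\|/(2\ell)}. \tag{14}$$

This follows from the standard bounds $\tau\|\nabla^jG(y)\|\le C\|y\|^{2-d-j}e^{-\|y\|/(2\ell)}$; for $\|y\|\le2R$, place $j-1$ derivatives on $\eta_R$. Also $G_R(y)\le C\ell^{-d}e^{-\|y\|/(2\ell)}$ for $\|y\|\ge2\ell$.

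Taking $\phi=G_R(y-\cdot)$ in Eq. 13 yields

$$\eta_R*q=G_R*\xi+\tfrac12G_R*(\rho-1)^2-\sum_{i,j}\partial_{ij}G_R*M_{ij}. \tag{15}$$

In case (S) this holds exactly, because all the fields and measures grow at most polynomially.

We also need a local version, valid in both cases. Put $B=b(0,3D/2)$. On $\mathcal E$, every segment $[y,y+u(y)]$ that meets $B$ starts in $b(0,2D)$, so $N(B)$ and $M(B)$ are bounded by powers of $\ell$. Multiply the test function by a smooth cut-off that equals one on $b(0,5D/4)$ and is supported in $B$. Since $e^{-D/(8\ell)}$ is negligible, we obtain the following. On $\mathcal E$, Eq. 15 and its gradient hold for $\|y\|\le D$ up to a negligible error, with $\xi$, $(\rho-1)^2$ and $M_{ij}$ restricted to $B$. These restrictions are understood for the rest of Section A.2.

**Bounds on the non-linear terms.** Work on $\mathcal E$. Suppose that $\|y_0\|\le D$, $m\ge1$, and

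$$\|u(y_0+z)\|\le w(\|z\|)\quad\text{whenever }y_0+z\in b(0,2D),\qquad w(r)=me^{r/(32\ell)}+r^{1/8}. \tag{16}$$

The constants in Eqs. 17–19 below depend only on $d$.

If $r\ge4m$, any segment $[y,y+u(y)]$ that meets $B\cap b(y_0,r)$ starts in $b(y_0,2r)$. Otherwise $z=y-y_0$ would satisfy $\|z\|\ge8m$ and $\|u(y)\|>\|z\|/2$. Then $\|z\|<2\ell$ by Eq. 12, and in this range $w(\|z\|)<\|z\|/2$, which contradicts Eq. 16. Consequently

$$M(b(y_0,r))\le Cr^dw(2r)^2\le Cr^d\big(m^2e^{r/(8\ell)}+r^{1/4}\big),\qquad r\ge4m. \tag{17}$$

Let $4m\le R\le\ell$. Sum over shells of outer radius $r=R,2R,4R,\dots$ and use Eq. 14 to obtain

$$\tau\,(\|\nabla^jG_R\|*M)(y_0)\le C\sum_rr^{2-j}e^{-r/(8\ell)}(m^2+r^{1/4})\le\begin{cases}C(m^2\log\ell+\ell^{1/4}),&j=2,\\ C(m^2/R+1),&j=3.\end{cases}\tag{18}$$

Suppose in addition that $\ell\,|\eta_\ell*\xi(y_0)|\le m$. Since $N$ is the image of $\rho\,dy$ under $y\mapsto y+u(y)$, we have $|\eta_\ell*N(y_0)-\eta_\ell*\rho(y_0)|\le Cw(2\ell)/\ell$. Since $\nabla\rho=u/\tau$, we have $|\rho(y_0+z)-\rho(y_0)|\le\|z\|w(\|z\|)/\tau$. Together these give

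$$(\rho(y_0+z)-1)^2\le C\tau^{-1}(m^2+\ell^{1/4})\,e^{\|z\|/(8\ell)},\qquad y_0+z\in B. \tag{19}$$

**The size of the displacement.** We use the theorem of Jörgens, Calabi and Pogorelov in its form for weak solutions (Caffarelli and Li 2003; Figalli 2017). It states that a convex function $\psi$ on $\mathbb R^d$ with $|\partial\psi(E)|=|E|$ for all compact $E$ is a quadratic polynomial. The case $d=1$ is elementary.

**Lemma 4** *Given $K\ge1$, the following holds for all sufficiently small $\delta>0$. Let $y+\tilde u(y)$ be a measurable selection of subgradients of a convex function. Suppose that $\|\tilde u\|\le2$ and $|\tilde\rho-1|\le\delta$ on $b(0,1/\delta)$. Let $\nu$ be the image under $y\mapsto y+\tilde u(y)$ of the measure $\tilde\rho\,dy$ on that ball. Suppose that $|\nu(Q)/|Q|-1|\le\delta$ for every cube $Q\subset b(0,1/(2\delta))$ of the grid $\delta\mathbb Z^d$. Then $\|\tilde u(y)-\tilde u(y')\|\le1/8$ for all $y,y'\in b(0,K)$.*

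*Proof* Suppose there are counterexamples with $\delta\to0$. Normalised to vanish at the origin, the convex functions are locally equi-Lipschitz. A subsequence converges locally uniformly to a convex $\psi$ on $\mathbb R^d$. The subgradients converge to $\nabla\psi$ almost everywhere, so $\|\nabla\psi(y)-y\|\le2$. By dominated convergence, $\int\phi(\nabla\psi)=\int\phi$ for continuous $\phi$ of compact support. Thus $\nabla\psi$ preserves Lebesgue measure.

The vectors that are subgradients of $\psi$ at two distinct points form a null set, and so does its preimage under $\nabla\psi$. Hence, for compact $E$,

$$|\partial\psi(E)|=|(\nabla\psi)^{-1}(\partial\psi(E))|=|E|.$$

So $\psi$ is quadratic, and the bounded function $\nabla\psi(y)-y$ is constant. Subgradients converge locally uniformly when the limit is continuously differentiable, which gives a contradiction. ∎

On $\mathcal E$, let $Z\ge1$ be the least number such that

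$$\|u(y)\|\le W(y):=Ze^{\|y\|/(32\ell)}+\|y\|^{1/8}\qquad\text{on }b(0,2D).$$

By Eq. 12, $Z\le\ell$. Let $\sigma^2$ equal $\ell$ if $d=1$, $\log\ell$ if $d=2$, and $1$ if $d\ge3$.

**Lemma 5** *If $\varepsilon$ is small enough, then for all large $\ell$ and all $t\ge C(1+\ell\theta)$,*

$$\mathbb P(\mathcal E,\ Z>t)\le C\sum_{m\in\mathbb N,\ m\ge t}m^{8d}e^{-cm/\sigma}.$$

*Proof* We fix four constants in the following order: a large $K\ge4$; a $\delta\le\min(1/8,1/K)$ for which Lemma 4 holds; a small $\varepsilon\le\delta/2$; and a large $Z_0$.

Call a pair $(y_0,m)\in\mathbb Z^d\times\mathbb N$ with $\|y_0\|\le D$ and $m\le2\varepsilon\ell$ *regular* if

(a) $|N(Q)/|Q|-1|\le\delta$ for all cubes $Q\subset b(y_0,m/\delta)$ of the grid $y_0+\delta m\mathbb Z^d$;

(b) $\|\tau\nabla G_{Km}*\xi(y_0)\|\le m/8$;

(c) $\ell\,|\eta_\ell*\xi(y_0)|\le m$.

Note that $Km\le m/\delta\le\ell$. By Eq. 14, the functions $\tau\nabla G_{Km}$ and $\ell\eta_\ell$ have supremum norm at most $C$, $L^2$ norm at most $C\sigma$, and $L^1$ norm at most $C\ell$. The variables inside the norms in (b) and (c) thus have means of size at most $C\ell\theta$. Condition (a) involves boundedly many cubes, and $\theta\to0$. By Bernstein's inequality, a pair with $m\ge C(1+\ell\theta)$ fails to be regular with probability at most $Ce^{-cm/\sigma}$.

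It therefore suffices to prove the following claim. On $\mathcal E\cap\{Z>Z_0\}$ there is a pair that is not regular and has $m\ge Z$ and $\|y_0\|\le m^8$.

By the minimality of $Z$, some $y_1\in b(0,2D)$ has $\|u(y_1)\|\ge W(y_1)-1$. Let $y_0$ be a nearest lattice point and put $m=\lceil W(y_0)\rceil$. Then $m\ge Z$ and $\|y_0\|\le m^8$. For large $Z_0$ and $\ell$ we have $\|u(y_1)\|\ge3m/4$, so $m\le2\varepsilon\ell$ by Eq. 12. It follows that $\|y_0\|\le32\ell\log\ell\le D$. Moreover $W(y_0+z)\le w(\|z\|)$, so Eq. 16 holds.

Suppose that this pair is regular, and put $R=Km$. For large $Z_0$, Eq. 16 gives $\|u\|\le2m$ on $b(y_0,m/\delta)$. By the observation preceding Eq. 17, this ball contains the cells of all points in $b(y_0,m/(2\delta))$. In view of (a), Lemma 4 applies to $\tilde u(z)=u(y_0+mz)/m$ and $\tilde\rho(z)=\rho(y_0+mz)$. So $u$ stays within $m/8$ of $u(y_1)$ on $b(y_0,R)$, and

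$$\|\eta_R*(\rho u)(y_0)\|\ge\tfrac34m-\tfrac18m-2\varepsilon m\ge\tfrac12m.$$

On the other hand, $\eta_R*(\rho u)$ is $\tau$ times the gradient of the left hand side of Eq. 15. We bound the three corresponding terms on the right.

* The first is at most $m/8$, by (b).
* The second is at most $C(m^2+\ell^{1/4})/\ell\le C(\varepsilon m+1)$. This uses (c), Eq. 19, and the bound $\int\tau\|\nabla G_R(z)\|e^{\|z\|/(8\ell)}dz\le C\ell$.
* The third is at most $C(m/K+1)$, by Eq. 18.

Hence

$$\tfrac12m\le\tfrac18m+C(\varepsilon+1/K)m+C,$$

with $C$ depending only on $d$. This is false when $K$ and $Z_0$ are large and $\varepsilon$ is small. The claim follows. ∎

**Proposition 1** *In cases (S) and (I), put $R=4(\sigma+\ell\theta)\log^2\ell$. Outside an event of negligible probability, $\rho(0)>0$, $\|u(0)\|\le R$, and*

$$|\rho(0)-1-G_R*\xi(0)|\le C\tau^{-1}(R^2\log\ell+\ell^{1/4}). \tag{20}$$

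*Proof* For large $\ell$ we have $R\le\ell^{1-c}$. Put $m=R/4$. By Lemma 5 and Bernstein's inequality, we may assume that $\mathcal E$ occurs, that $Z\le m$, and that $\ell|\eta_\ell*\xi(0)|\le m$. Then Eqs. 16–19 hold with $y_0=0$.

Since $\nabla q=\rho u/\tau$, we have $|q(0)-\eta_R*q(0)|\le CR^2/\tau$. By Eq. 19, both $(\rho(0)-1)^2$ and $G_R*(\rho-1)^2(0)$ are at most $C(R^2+\ell^{1/4})/\tau$. Insert these bounds, and Eq. 18 with $j=2$, into Eq. 15. ∎

We shall also use the following consequences of Fourier inversion. For $d\le3$,

$$\|G\|_2^2=\frac1{(2\pi)^d}\int\frac{dk}{(1+\tau\|k\|^2)^2}=k_d\ell^{-d},\qquad\|G_R-G\|_2^2\le C(R/\ell)^{1/2}\ell^{-d}. \tag{21}$$

The second bound uses $|1-\hat\eta(Rk)|^2\le C(R\|k\|)^{1/2}$. For $R\ge1$, the norm $\|G_R\|_\infty$ is $O(\ell^{-1})$ if $d=1$, $O(\ell^{-2}\log\ell)$ if $d=2$, and $O(\ell^{-2})$ if $d\ge3$. For $d\ge4$ and $R\ge1$ we have $\|G_R\|_2^2\le C\tau^{-2}\log\tau$.

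### A.3 Proof of Theorem 2

We are in case (S). Removing the restriction to $B$ changes $G_R*\xi(0)$ negligibly in $L^4$, so from now on all fields are unrestricted. Norms of random variables are taken in $L^p(\mathbb P)$.

**The variance for $d\le3$.** The right hand side of Eq. 20 is $O(\ell^{-1}\log^5\ell)$ for $d=1$ and $O(\ell^{-7/4})$ for $d\ge2$. With Eq. 21, this gives $\|\rho(0)-1-G*\xi(0)\|_2\le C\ell^{-d/2-c}$. Since $G*\xi(0)$ has variance $\|G\|_2^2$,

$$v(\tau)=k_d\,\tau^{-d/2}\big(1+O(\tau^{-c})\big),\qquad d\le3. \tag{22}$$

**The variance for $d\ge4$.** Proposition 1 and the bound $\|G_R*\xi(0)\|_4\le C(\|G_R\|_2+\|G_R\|_\infty)$ show that $\|\rho(0)-1\|_4\le C\ell^{-7/4}$. By stationarity, both $(\rho(0)-1)^2$ and $G_1*(\rho-1)^2(0)$ have $L^2$ norm $O(\ell^{-7/2})$.

We now use the exact form of Eq. 15 with $R=1$. As $\sigma=1$, Lemma 5 bounds every moment of $Z1_{\mathcal E}$ uniformly in $\ell$. On $\mathcal E$, Eqs. 16 and 17 with $y_0=0$ and $m=Z$ give

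$$|q(0)-\eta*q(0)|\le CZ/\tau,\qquad M(b(0,1))\le CZ^{d+2}.$$

By Eq. 11, the complement of $\mathcal E$ contributes negligibly to the moments of both quantities. So the first has $L^2$ norm $O(1/\tau)$, and the stationary fields $Y_{ij}=\zeta*M_{ij}$ satisfy $\|Y_{ij}(0)\|_2\le C$.

Now $\partial_{ij}G_1*M_{ij}=\partial_{ij}(G*\zeta)*Y_{ij}$. The function $\partial_{ij}(G*\zeta)$ is integrable and its Fourier transform is bounded by $1/\tau$. By the spectral representation of the covariance of $Y_{ij}$, this term also has $L^2$ norm $O(1/\tau)$. Altogether,

$$\sqrt{v(\tau)}=\|G_1\|_2+O(1/\tau),\qquad\|G_1\|_2^2=\frac1{(2\pi)^d}\int\frac{|\hat\eta(k)|^2\,dk}{(1+\tau\|k\|^2)^2}.$$

For $d=4$ the last expression equals $(\log\tau+O(1))/(16\pi^2\tau^2)$, which proves Eq. 9 in that case. For $d\ge5$ it is $O(\tau^{-2})$, so $\tau^2v(\tau)$ stays bounded as $\tau\to\infty$.

**Dependence on $\tau$.** Put $S(\tau)=s(g_\tau)^2$ and $F(\tau)=S(\tau)+\tau v(\tau)$. Eq. 8 with $g=g_{\tau'}$ implies that

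$$F(\tau)+\tau\big(\sqrt{v(\tau)}-\sqrt{v(\tau')}\big)^2\le F(\tau')+(\tau-\tau')v(\tau').$$

So $F$ is concave with supergradient $v$. Adding the same inequality with $\tau$ and $\tau'$ interchanged gives

$$(\tau+\tau')\big(\sqrt{v(\tau)}-\sqrt{v(\tau')}\big)^2\le(\tau'-\tau)\big(v(\tau)-v(\tau')\big).$$

For $\tau<\tau'$ this yields both $v(\tau')\le v(\tau)$ and $\tau^2v(\tau)\le\tau'^2v(\tau')$. Also $v>0$, because $\rho$ is continuous, stationary and not constant. For $d\ge5$, therefore, $\tau^2v(\tau)$ increases to a limit $k_d\in(0,\infty)$. This completes the proof of Eq. 9.

The two monotonicity properties imply that $v$ is continuous, so $F'=v$. Comparison with a narrow kernel in Eq. 8 shows that $F(\tau)\to0$ as $\tau\to0$. Hence

$$S(\tau)=\int_0^\tau v(t)\,dt-\tau v(\tau).$$

This function is continuous and non-decreasing, and tends to $0$ as $\tau\to0$. By Eq. 9 it tends to $s_d^2$ as $\tau\to\infty$. It thus takes every value in $(0,s_d^2)$. By Theorem 1, $V_d(\sqrt{S(\tau)})=v(\tau)$.

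**Elimination of $\tau$.** For $d=1$, Eq. 22 gives $S(\tau)\sim\tau^{1/2}/4$, so $v\sim1/(16S)$.

For $d=2$, the error term in Eq. 22 is integrable at infinity. Hence $S(\tau)-(4\pi)^{-1}\log\tau$ has a finite limit, and $v\sim1/(4\pi\tau)\sim C_2e^{-4\pi S}$.

For $d\ge3$,

$$s_d^2-S(\tau)=\int_\tau^\infty v(t)\,dt+\tau v(\tau)\sim\begin{cases}3/(8\pi\tau^{1/2}),&d=3,\\ \log\tau/(8\pi^2\tau),&d=4,\\ 2k_d/\tau,&d\ge5.\end{cases}$$

Substitution in Eq. 9 gives Eq. 10.

**Attainment at $s_d$.** Let $d\ge3$. By Eq. 2, the function $g_\tau(\cdot\,;0,\Phi)$ has squared norm $1+v(\tau)$ in $L^2(\mathbb P_0\otimes dy)$. Let $g\ge0$ be a weak limit along a sequence $\tau\to\infty$. Since $S(\tau)\le s_d^2$, we have $s(g)\le s_d$, and the convergence extends to all bounded test functions of $(y,\Phi)$.

Testing against functions of $\Phi$ alone shows that $\int g\,dy=1$ almost surely, so $g$ defines a covariant weight function. Testing against bounded fields $Y$ in Eq. 2, and using $v(\tau)\to0$, gives $\mathbb E[\widehat\lambda(0)Y(0)]=\mathbb EY(0)$. Hence $\widehat\lambda(0)=1$ almost surely. ∎

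### A.4 Proof of Theorem 4

We are in case (I), where $\widehat f(x_0)=f(x_0)\rho(0)$ and $\ell^d=nh^df(x_0)^{1+d/2}$. All constants in Section A.2 are uniform over the functions $f$ allowed in the theorem.

Since $d\le3$ and $2\min(\beta,1)>\beta$, the right hand side of Eq. 20 is at most

$$C\theta^2\log^5\ell+o(\ell^{-d/2})=o(h^\beta)+o(\ell^{-d/2}).$$

The mean of $G_R*\xi(0)$ is $\int_BG_R(\mu-1)$. The linear part of $\mu$ cancels by symmetry, so this mean is $O((\ell/L)^\beta)=O(h^\beta)$. By Eq. 21, the variance is $\int_BG_R^2\mu\sim k_d\ell^{-d}$. The exceptional event in Proposition 1 contributes negligibly to the second moment. This proves (i).

The bounds following Eq. 21 give $\|G_R\|_\infty/\|G_R\|_2\to0$. By Lyapunov's criterion, the standardised Poisson integral $G_R*\xi(0)$ is asymptotically normal. If $\alpha>1/(2\beta+d)$, then $h^\beta=o(\ell^{-d/2})$. Statement (ii) follows, because

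$$f(x_0)^2k_d\,\ell^{-d}=k_df(x_0)^{1-d/2}/(nh^d).$$

Finally, (iii) is the bound $\|u(0)\|/L\le R/L$ of Proposition 1, expressed in the original units. ∎
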